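# Fooling Both Heads: Tight Limits on KL–L0 Label Agreement Without a Coordinate-wise Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

KoALA (Li & Shoukry, 2025) flags an input when two nearest-prototype heads disagree. One head uses KL divergence, and the other uses an $L_0$ count with relative threshold $\tau\in(0,1)$. Its guarantee assumes that an attack changes no embedding coordinate by more than $3/16$ of its value. We determine how much can be guaranteed without this assumption.

Take $m$ distinct prototypes and a clean embedding in the simplex of $\mathbb R^d$, with all coordinates within a constant factor of $1/d$. Suppose that $m/d$, and the $\ell_1$ distance from the embedding to its prototype, are small compared with the $\ell_1$ diameter of the prototypes. We prove that an embedding perturbation of Euclidean norm at most
$$\frac{\tau}{2-\tau}\,\sigma+O\!\left(\frac{\sqrt m}{d}\right)$$
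makes both heads return the same wrong label. Here $\sigma$ is the Euclidean distance from the embedding to its prototype. If each prototype is at constant total variation distance from the convex hull of the others, $\sqrt m$ improves to $\sqrt{\log m}$. The constant $\tau/(2-\tau)$ and both rates are optimal.

For such separated prototypes, a Euclidean classifier has radius $\Omega(1/\sqrt d)$ at each prototype. If coordinates may change by a factor of at most $e^{\lambda}$, with $C\log m\le\lambda\le d/\log m$ for a large constant $C$, KoALA's radius there is $\Theta(1/\sqrt{\lambda d})$.

## 1 Introduction

Small input changes can alter the prediction of a neural network (Szegedy et al., 2014). Where errors are costly, one response is to let the model abstain when it suspects an attack. Many such detectors fail against an adversary who knows how they work (Carlini & Wagner, 2017). It therefore matters both whether a detector has a guarantee and which assumptions that guarantee needs.

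We study this question for KoALA (Li & Shoukry, 2025), which accepts a label only when a KL head and an $L_0$ head agree on it. The design rests on a proposed dilemma: an attacker with limited energy must choose between a dense perturbation and a sparse one, and each choice is caught by one head. Besides limiting the energy, the analysis assumes $|\delta_i|\le\frac3{16}p_i$ in every coordinate, where $p$ is the embedding and $\delta$ the perturbation. The detector does not test this condition. A natural improvement would be to remove it.

We show that removing it can cost a factor of order $\sqrt d$ in the radius, because the attacker can use both kinds of perturbation at once. A dense step gives the true class the worst possible $L_0$ score, so the $L_0$ head selects some wrong class. A sparse step then steers the KL head to that class. It rescales a few coordinates that have been pushed close to zero, where the logarithm is very sensitive and the $L_0$ scores do not change.

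Our contributions concern embeddings of bounded dynamic range that lie near their prototypes, in sufficiently high dimension:

- We bound the detection radius by $\frac{\tau}{2-\tau}\sigma+O(\sqrt m/d)$, with no randomness or general-position assumption on the prototypes. At KoALA's default $\tau=3/4$, the leading constant is $3/5$.
- For separated prototypes, we replace $m$ by $\log m$. We also give matching bounds at the prototypes when the coordinate-wise assumption is relaxed rather than removed.
- We construct examples showing that the leading constant and both dependences on $m$ are optimal.
- For separated prototypes, we show that rejecting very small coordinates restores the optimal order $1/\sqrt d$.

Like the original guarantee, these results concern perturbations of the embedding. Whether a given encoder can be driven to the attacking embedding is a separate question. Our attacks violate the $3/16$ bound, so they limit extensions of the original theorem and do not contradict it. The constants in the lower-order terms are not optimized, and we make no numerical claim about trained models.

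## 2 Related Work

**Detection by agreement.** He et al. (2017) showed experimentally that combining weak defenses gives little protection. Jonas & Evans (2020) certify ensembles that require unanimity. The closest work is Li & Shoukry (2025), whose theorem gives a sufficient condition for detection in terms of a coordinate gap between prototypes. We prove limits on the detector itself, which apply to every method of certifying it.

**General limits on detection.** Tramèr (2022) converts a detector of radius $\epsilon$ into a possibly inefficient classifier of radius $\epsilon/2$. This limits detection to the scale of the class separation, which is $1/\sqrt d$ for the separated prototypes considered here. At those prototypes, our limit for KoALA is smaller by a factor of order $\sqrt{d/\log m}$.

**Certified prototype classifiers.** Saralajew et al. (2020) certify nearest-prototype rules for seminorms, and Voráček & Hein (2022) treat semi-metrics and mismatched $\ell_p$ norms. Khan et al. (2026) combine prototypes with Lipschitz training. Neither KoALA score satisfies the triangle inequality, so semi-metric certificates do not apply.

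**Sparse control of class scores.** Shamir et al. (2019) explain why about $m$ input coordinates, changed by unbounded amounts, typically suffice to reproduce the scores of any chosen input. Our sparse step uses this idea in logarithmic coordinates. To be cheap in Euclidean norm, the large logarithmic changes must all be negative. We arrange this with Steinitz's theorem on positive spanning sets. We must also keep a second, discontinuous head fixed while steering the first.

## 3 Methodology

### 3.1 The Detector and Its Detection Radius

Let $\mathcal P$ be the set of strictly positive probability vectors in $\mathbb R^d$. Fix distinct prototypes $c_1,\dots,c_m\in\mathcal P$, with $m\ge2$, and a threshold $\tau\in(0,1)$. The two scores are
$$KL(c\|q)=\sum_i c_i\log\frac{c_i}{q_i},\qquad L_0(c,q)=\#\Big\{i:\ |c_i-q_i|>\frac{\tau}{d}\|c-q\|_1\Big\}.$$
Each head returns a class of minimum score. Ties are broken by any fixed rule that depends only on that head's scores.

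Let $p\in\mathcal P$ be a clean embedding of class $y$. We say that $q\in\mathcal P$ *evades* the detector if both heads return the same label at $q$ and this label is not $y$. For $0<\lambda\le\infty$, the *detection radius* is
$$r_\lambda(p)=\inf\big\{\|q-p\|_2:\ q\text{ evades, and }|\log(q_i/p_i)|\le\lambda\text{ for all }i\big\}.$$
The $3/16$ bound implies this coordinate constraint with $\lambda=\log(16/13)$. A pure energy budget corresponds to $\lambda=\infty$. Throughout, we write
$$\rho=\frac{\tau}{2-\tau}.$$

### 3.2 Theoretical Limits

We use two assumptions.

**H1** *Bounded range.* All coordinates of $p$ and of the prototypes lie in $[\beta,B]$, where $\beta>0$. We put $R=B/\beta$. Since $\beta\le1/d\le B$, we have $B\le R/d$ and $\beta\ge1/(Rd)$.

**H2** *Separation.* There is $\gamma>0$ such that each class $k$ has a vector $w^k\in[0,1]^d$ with $\langle w^k,c_l-c_k\rangle\ge\gamma$ for all $l\ne k$.

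By minimax duality, H2 says that each prototype is at total variation distance at least $\gamma$ from the convex hull of the others. It implies $\gamma\le1$, $\|c_l-c_k\|_1\ge2\gamma$ and $\|c_l-c_k\|_2\ge2\gamma/\sqrt d$.

The first theorem does not need H2. Define
$$D=\min\big\{d\beta,\ \max_k\|c_k-c_y\|_1\big\}.$$

**Theorem 1.** *Assume H1 and $\|p-c_y\|_1+2mB\le(1-\tau)D/160$. Then*
$$r_\infty(p)\le\rho\,\|p-c_y\|_2+C_\tau B\sqrt{2m},\qquad\text{where } C_\tau=8+\frac{4}{(1-\tau)\rho}.$$

Under these hypotheses, a large radius requires either a large coordinate or an embedding far from its own prototype. Separation spread over many small coordinates does not help.

**Theorem 2.** *Assume H1 and H2. There is a constant $C=C(\tau,R,\gamma)$ such that, if $d\ge C\log m$, $C\log m\le\lambda\le\infty$ and $\|p-c_y\|_1\le1/C$, then*
$$\frac{\gamma^2}{4R}\max\Big\{\frac1d,\frac1{\sqrt{\lambda d}}\Big\}\ \le\ r_\lambda(p)\ \le\ \rho\,\|p-c_y\|_2+C\Big(\frac{\sqrt{\log m}}{d}+\frac1{\sqrt{\lambda d}}\Big).$$

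At $p=c_y$, the two sides match up to constants whenever $\lambda\le d/\log m$, for every admissible set of prototypes. For fixed $m$ they match over the whole range, and $r_\infty(c_y)=\Theta(1/d)$. In comparison, the Euclidean nearest-prototype classifier is correct on the open ball of radius $\gamma/\sqrt d$ around $c_y$.

The remaining terms are optimal in the worst case.

**Theorem 3.** *Fix $\tau\in(0,1)$. In each family below, H1 holds with $R=3$, both heads label $p$ correctly, and $d$ can be arbitrarily large.*

*(a) For every $\eta>0$, there are $b\in(0,\eta)$ and two-class instances satisfying H2 with $\gamma=1/4$ such that*
$$\|p-c_y\|_2=b/\sqrt d,\qquad r_\infty(p)\ge(\rho-\eta)\|p-c_y\|_2.$$

*(b) For every $m\ge3$, there are instances with $p=c_y$, $D=1/6$ and $r_\infty(p)\ge\tau\sqrt{m-2}/(24d)$.*

*(c) For infinitely many $m$, there are instances satisfying H2 with $\gamma=1/48$ such that $p=c_y$ and $r_\infty(p)\ge\tau\sqrt{\log(m-2)}/(24d)$.*

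**Proof Sketch for Theorems 1 and 2.** Appendix A gives the full proofs. The attack has four parts.

(i) *Attacking the KL head* (Proposition 1). One set $T$ of at most $2(m-1)$ coordinates can steer this head to any class while those coordinates stay arbitrarily close to zero.

(ii) *Attacking the $L_0$ head* (Proposition 2). At a cost of essentially $\rho\|p-c_y\|_2$, the residual $p-c_y$ can be flattened until its coordinates exceed the threshold.

(iii) *Compatibility* (Proposition 3). The flattening survives when the coordinates in $T$ are made small. Two auxiliary coordinates for each element of $T$ then make all $L_0$ scores independent of the steering.

(iv) *Conclusion.* We read off the wrong label chosen by the $L_0$ head and steer the KL head to it. Under H2, a random set $T$ of size $O(\log m+d/\lambda)$ suffices.

### 3.3 Consequences for Prototype Alignment

KoALA fine-tunes its encoder to pull clean embeddings toward their prototypes. Fix $\tau,R,\gamma$, and let $\log m=o(d)$. If fine-tuning achieves $\|p-c_y\|_2=o(1/\sqrt d)$, then Theorem 2 gives $r_\infty(p)=o(1/\sqrt d)$. The Euclidean classifier keeps radius $(\gamma-o(1))/\sqrt d$ at the same embedding. Against a pure energy budget, tight alignment therefore leaves KoALA with a vanishing fraction of the available radius.

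### 3.4 Enforcing a Floor

The loss can be avoided by testing a coordinate-wise bound instead of assuming it.

**Corollary 4.** *Assume H1, H2 and $\|p-c_y\|_1\le\gamma^2/R$. Modify KoALA so that it also rejects every embedding with a coordinate below $\beta/2$. Then no $q\in\mathcal P$ with*
$$\|q-p\|_2<\frac{\gamma^2}{4R\sqrt{d\log(3R)}}$$
*is accepted with a wrong label.*

The added test rejects no embedding that satisfies H1. The order $1/\sqrt d$ is optimal for any detector that accepts the prototypes with their own labels, because $\|p-c_k\|_2\le R/\sqrt d$ for every $k$.

## 4 Examples

We now describe the instances of Theorem 3, which are verified in Appendix B. All their coordinates lie in $[\frac1{2d},\frac3{2d}]$.

### 4.1 Ex. 1: The Leading Constant

• **Objective.** We want a residual that is as expensive as possible to flatten.

• **Construction.** Let $\chi\in\{\pm1\}^d$ have sum zero, and put
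$$c_1=\frac{\mathbf 1+\chi/4}{d},\qquad c_2=\frac{\mathbf 1-\chi/4}{d}.$$
Choose a rational $\alpha$ close to $(1-\tau)/(2-\tau)$ and a small $a>0$. Take $d$ such that $d$ and $\alpha d$ are even. Let $e$ have sum zero, with entries $\pm a/d$ on a set $A$ of size $\alpha d$ and zero elsewhere. Set $y=1$ and $p=c_1+e$.

• **Results and Analysis.** Near $p$, the $L_0$ score of class 2 is almost $d$. The attacker must therefore lift almost every residual coordinate above the threshold. This costs nearly $\rho\|e\|_2$.

### 4.2 Ex. 2: The Number of Classes

• **Objective.** We want to force the attacker to change many coordinates.

• **Construction.** Take $N$ blocks of $6s$ coordinates, where $s\ge N$ and $d=6sN$. Split each block into a short part of size $2s$ and a long part of size $4s$. Choose signs $\chi_i$ that sum to zero on every part. For a set $J$ of blocks, define
$$u^J_i=\begin{cases}\chi_i/2&\text{on the short parts of blocks outside }J,\\ \chi_i/4&\text{on the long parts of blocks in }J,\\0&\text{elsewhere,}\end{cases}\qquad c^J=\frac{\mathbf 1+u^J}{d}.$$
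Given a family $\mathcal J$ of nonempty sets, the prototypes are $c_y=\mathbf 1/d$, $c^\emptyset$, and $c^J$ for $J\in\mathcal J$.

• **Results and Analysis.** Near $c_y$, the only wrong label available to the $L_0$ head is $\emptyset$. The KL head prefers $J$ to $\emptyset$ unless some block of $J$ is substantially perturbed. The perturbed blocks must therefore meet every member of $\mathcal J$. Singletons give part (b), and a random family gives part (c).

## Impact Statement

This work describes an attack on a published detector outside that detector's stated assumptions. It also gives an inexpensive test that prevents the attack under H1 and H2.

## Appendix A: Proofs of Theorems 1 and 2

We use three classical results.

- **Steinitz's theorem** (Steinitz, 1916; Davis, 1954). If the nonnegative combinations of finitely many vectors form a linear space $V$, then at most $2\dim V$ of these vectors already generate $V$ by nonnegative combinations.
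- **Hoeffding's inequality** (Hoeffding, 1963). Sample $n$ values uniformly, with or without replacement, from a population in an interval of length $\Lambda$. The sample mean falls at least $x$ below the population mean with probability at most $\exp(-2nx^2/\Lambda^2)$.
- **Pinsker's inequality.** $KL(c\|c')\ge\frac12\|c-c'\|_1^2$.

### A.1 Sufficient condition for an attack on the KL head

For a positive vector $q$, define
$$F(q)=\sum_i a_i\log q_i,\qquad a_i=(c_{l,i}-c_{1,i})_{l=2}^m\in\mathbb R^{m-1}.$$
The difference $KL(c_l\|q)-KL(c_1\|q)$ is a constant minus the $l$-th entry of $F(q)$. Hence $F(q)$ determines all differences of KL scores.

**Proposition 1.** *There is a set $T$ with $1\le|T|\le2(m-1)$ and the following property. For every class $k$ and every choice $q^0$ of positive values outside $T$, there are positive vectors $v\in\mathbb R^T$, arbitrarily close to $0$, with $F(v,q^0)=F(c_k)$.*

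*Proof.* Let $V$ be the span of the $a_i$. It is nonzero because the prototypes are distinct. Every prototype sums to one, so $\sum_i a_i=0$. Thus each $-a_i$ is the sum of the other vectors, and the $a_i$ positively span $V$. Steinitz's theorem gives a positively spanning subset $T$ with $|T|\le2(m-1)$.

Write $-\sum_{i\in T}a_i$ as a nonnegative combination over $T$, and add 1 to each coefficient. This gives numbers $\pi_i\ge1$ with $\sum_{i\in T}\pi_ia_i=0$. Next, choose real numbers $\zeta_i$ such that
$$\sum_{i\in T}\zeta_ia_i=F(c_k)-\sum_{i\notin T}a_i\log q^0_i.$$
This is possible because the right side lies in $V$. For every $x>0$, the vector $v_i=\exp(\zeta_i-x\pi_i)$ satisfies the required identity. It tends to $0$ as $x\to\infty$. ∎

### A.2 Sufficient condition for an attack on the $L_0$ head

**Proposition 2.** *Let $e\in\mathbb R^d$ have sum zero, and let $h>0$. There are a vector $z$ of sum zero and a level $t$ with $0<t\le4\|e\|_1/d+h$ such that:*

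1. *$|z_i|\ge t$ for all but at most one index;*
2. *$\tau\|z\|_1/d\le t-(1-\tau)h$;*
3. *for each $i$, either $z_i=(1-\rho^2)e_i$ or $|z_i|\le t$;*
4. *$\|z-e\|_2\le\rho\|e\|_2+h\sqrt d/\rho$.*

*Proof.* Put
$$\kappa^2=\frac1{1-\rho^2}=1+\frac{\tau^2}{4(1-\tau)},\qquad g=\frac{e}{\kappa^2}.$$
(The number $\kappa^2$ is the classical Kantorovich constant for the ratio $1/(1-\tau)$.)

The map $x\mapsto\frac\tau d\sum_i\max(|g_i|,x)$ is a contraction of $[0,\infty)$. Let $t_0$ be its fixed point, and set $M_i=\max(|g_i|,t_0)$. From $t_0\le\tau(\|g\|_1/d+t_0)$ we get
$$t_0\le\frac{4\tau}{(2-\tau)^2}\cdot\frac{\|e\|_1}{d}\le\frac{4\|e\|_1}{d}.$$

Each coordinate satisfies
$$M_i^2\le\kappa^2g_i^2+\frac{t_0(t_0-\tau M_i)}{1-\tau}.$$
Indeed, if $M_i=t_0$, the last term equals $t_0^2$. If $M_i=|g_i|$, the right side exceeds the left by $(t_0-\tau M_i/2)^2/(1-\tau)$. Since $\sum_i(t_0-\tau M_i)=0$, summing gives
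$$\|M\|_2\le\kappa\|g\|_2=\|e\|_2/\kappa.$$

Set $t=t_0+h$. Consider the polytope of vectors $z$ of sum zero with $z_i=g_i$ when $|g_i|\ge t$, and $|z_i|\le t$ otherwise. It contains $g$. Choose a vertex $z$ that maximizes $\langle z,e\rangle$. At a vertex, at most one free coordinate lies strictly between $-t$ and $t$. This proves properties 1 and 3.

We have $|z_i|\le M_i+h$. Hence $\tau\|z\|_1/d\le t_0+\tau h$, which is property 2.

Finally, write $\sigma=\|e\|_2$ and $H=h\sqrt d$. Then $\|z\|_2\le\sigma/\kappa+H$ and $\langle z,e\rangle\ge\langle g,e\rangle=\sigma^2/\kappa^2$. Therefore
$$\|z-e\|_2^2\le\rho^2\sigma^2+2\sigma H/\kappa+H^2\le(\rho\sigma+H/\rho)^2.\qquad∎$$

### A.3 The two attacks are compatible

**Proposition 3.** *Assume H1. Let $T$ be a set of $n\ge1$ coordinates with*
$$\|p-c_y\|_1+nB\le(1-\tau)D/160,\tag{1}$$
*and let $0<\omega\le\beta/8$. There are an affine map $v\mapsto q(v)$ from $[0,\omega]^T$ to the closed simplex, and a set $E\subseteq T$ with $|E|\le4md\omega/(\tau\beta)$, such that:*

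1. *$q_i(v)=v_i$ on $T$, and $q_i(v)\in[\beta/8,3B]$ outside $T$;*
2. *$\|q(v)-p\|_2\le\rho\|p-c_y\|_2+C_\tau B\sqrt n$;*
3. *the $L_0$ head returns the same label $k\ne y$ at every $q(v)$ with $v_i=\omega$ on $E$.*

*Proof.* Put $W=nB/d$. Apply Proposition 2 with $e=p-c_y$ and $h=40W/(1-\tau)$. Condition (1) gives
$$t\le\frac D{4d}\le\frac\beta4,\qquad n\le\frac d{160},\qquad W\le\frac\beta{160}.$$

• **Step 1: Construction.** Give each $i\in T$ two partners $i^-$ and $i^+$ outside $T$, all distinct. Choose them so that the exceptional index of Proposition 2, if there is one, is among these $3n$ indices.

Let $k_0$ maximize $\|c_k-c_y\|_1$. The $3n$ indices contribute at most $3nB<D/2$ to this norm. So some further index $j$ has $|c_{k_0,j}-c_{y,j}|>D/(2d)>t$. Let $S$ consist of these $3n+1\le4n$ indices.

For a parameter $\xi\in[0,\beta/4]$, set $q_j=c_{k_0,j}$ and
$$q_i=v_i,\qquad q_{i^-}=\beta/2-\xi-v_i,\qquad q_{i^+}=2B+\xi\qquad(i\in T).$$
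Outside $S$, set $q_i=c_{y,i}+z_i+b$, where the scalar $b$ makes $q$ sum to one. Each triple has constant sum, so $b$ depends on neither $v$ nor $\xi$.

• **Step 2: Size of the perturbation.** Let $x=q-c_y$. On $S$ we have $|x_i|\le2B$ and $|z_i|\le B$. Both $x$ and $z$ sum to zero, so $|b|(d-|S|)\le12nB$. It follows that
$$|b|\le13W,\qquad\|x-z\|_1\le24nB,\qquad\|x-z\|_2\le6B\sqrt n+13W\sqrt d\le8B\sqrt n.$$
Also $h\sqrt d\le4B\sqrt n/(1-\tau)$. Property 4 of Proposition 2 now gives conclusion 2.

Outside $S$, the number $c_{y,i}+z_i$ lies either between $c_{y,i}$ and $p_i$ or within $\beta/4$ of $c_{y,i}$. Since $|b|\le\beta/4$, we have $q_i\in[\beta/2,2B]$ there. The values on $S\setminus T$ lie in $[\beta/8,3B]$ by definition. This gives conclusion 1.

• **Step 3: The $L_0$ head is wrong.** The threshold for class $y$ satisfies
$$\tau\|x\|_1/d\le t-(1-\tau)h+24W=t-16W.$$
Outside $S$, we have $|x_i|\ge t-13W$. On the triples, $|x_i|\ge\beta/2>t$. Also $|x_j|>t$. Hence $L_0(c_y,q)=d$.

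Coordinate $j$ is not counted for class $k_0$, so $L_0(c_{k_0},q)<d$. Thus the head does not return $y$, whatever the values of $v$ and $\xi$.

• **Step 4: Fixing its label.** For $i\in T$, the values $q_i$ and $q_{i^-}$ lie below every prototype coordinate, and $q_{i^+}$ lies above every one. So for each class $l$,
$$\|c_l-q\|_1=A_l+2n\xi,$$
where $A_l$ depends on neither $v$ nor $\xi$. The threshold $\theta_l=\tau(A_l+2n\xi)/d$ is therefore independent of $v$. The only tests in $L_0(c_l,q)$ that involve $v_i$ are
$$c_{l,i}-\theta_l>v_i\qquad\text{and}\qquad c_{l,i^-}-\beta/2+\xi-\theta_l>-v_i.$$

The outcome of either test can vary with $v_i$ only if its left side lies in a fixed interval of length $\omega$. The left sides are affine in $\xi$, with slopes $-2\tau n/d$ and $1-2\tau n/d$. Both slopes have absolute value at least $2\tau n/d$. For uniformly random $\xi\in[0,\beta/4]$, a given test can therefore vary with probability at most $2\omega d/(\tau n\beta)$.

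There are $2mn$ tests. So for some $\xi$, at most $4md\omega/(\tau\beta)$ of them can vary. Fix this $\xi$, and let $E$ contain the indices $i$ of those tests. Once $v$ is fixed on $E$, all $m$ scores are constant. Together with Step 3, this gives conclusion 3. ∎

### A.4 Necessary condition for an attack on the KL head

**Proposition 4.** *Assume H1, H2 and $\|p-c_y\|_1\le\gamma^2/R$. Let $1\le\lambda<\infty$. Suppose that $q\in\mathcal P$ satisfies $q_i\ge e^{-\lambda}p_i$ for all $i$, and that $\|q-p\|_2<\gamma^2/(4R\sqrt{\lambda d})$. Then the KL head returns $y$ at $q$.*

*Proof.* Fix $l\ne y$, and let $G(q)=KL(c_l\|q)-KL(c_y\|q)$. For any $q,q'\in\mathcal P$,
$$|G(q)-G(q')|\le B\sum_i|\log(q_i/q_i')|.$$
Pinsker's inequality gives $G(c_y)\ge2\gamma^2$. Since $|\log(p_i/c_{y,i})|\le|p_i-c_{y,i}|/\beta$, we get $G(p)\ge\gamma^2$.

Put $x_i=q_i/p_i-1$. If $x_i\ge-1/2$, then $|\log(1+x_i)|\le2|x_i|$. Otherwise, $|\log(1+x_i)|\le\lambda\le4\lambda x_i^2$. With $u=R\sqrt d\,\|q-p\|_2$ and $B/\beta^2\le R^2d$, this yields
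$$|G(q)-G(p)|\le2u+4\lambda u^2<\gamma^2/2+\gamma^4/4<\gamma^2.$$
Hence $G(q)>0$. ∎

Corollary 4 follows by taking $\lambda=\log(3R)$, since $q_i\ge\beta/2$ implies $q_i\ge p_i/(3R)$.

### A.5 Proof of Theorem 1

Take $T$ from Proposition 1. Since $|T|\le2m$, condition (1) holds. Apply Proposition 3 with $\omega<\tau\beta/(4md)$, so that $E$ is empty. The $L_0$ head then returns one label $k\ne y$ at every $q(v)$.

Let $q^0$ be the restriction of $q(0)$ to the complement of $T$. Proposition 1 gives positive vectors $v\to0$ with $F(v,q^0)=F(c_k)$. Outside $T$, $q(v)$ tends to the positive vector $q^0$. Hence $F(q(v))\to F(c_k)$.

At $c_k$, class $k$ is the unique minimizer of the KL score. It is therefore also the unique minimizer at $q(v)$ for small enough $v$ in this sequence. That point evades the detector, and Proposition 3 bounds its distance from $p$. ∎

### A.6 Proof of Theorem 2

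• **Lower bound.** For large $C$, Proposition 4 gives the term $1/\sqrt{\lambda d}$. For the other term, suppose that $\|q-p\|_2<\gamma^2/(4Rd)$. This quantity is at most $\beta/4$, so $q_i\ge3p_i/4$ for every $i$. Proposition 4, with its parameter set to 1, shows that $q$ does not evade.

• **Upper bound.** It suffices to treat finite $\lambda$, because $r_\infty\le r_\lambda$ and we may let $\lambda\to\infty$. Set
$$n=\Big\lceil\frac{16R^2\log m}{\gamma^2}+\frac{16d\log(8R)}{\gamma\lambda}\Big\rceil,\qquad\omega=\frac{\tau\beta\gamma}{32Rm\lambda},\qquad L=\log\frac B\omega=\log\frac{32R^2m\lambda}{\tau\gamma}.$$
We have $D\ge\min(1/R,2\gamma)$ and $nB\le Rn/d$. If $C$ is large enough in terms of $\tau,R,\gamma$, the hypotheses therefore give condition (1), $\omega\le\beta/8$, and
$$\log(8R)\le L\le\frac{\gamma\lambda}{16R}.\tag{2}$$

For $k\ne l$, the numbers $d\,w^k_i(c_{l,i}-c_{k,i})$ lie in $[-R,R]$ and have mean at least $\gamma$. On a uniformly random set of $n$ indices, their mean is below $\gamma/2$ with probability at most $\exp(-n\gamma^2/(8R^2))\le m^{-2}$. By a union bound, some set $T$ of size $n$ satisfies
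$$\sum_{i\in T}w^k_i(c_{l,i}-c_{k,i})\ge\frac{n\gamma}{2d}\qquad\text{for all }k\ne l.\tag{3}$$

Apply Proposition 3 to $T$. It gives a label $k\ne y$ and a set $E$ with
$$|E|\le\frac{\gamma d}{8R\lambda}\le\frac{\gamma n}{8R}.$$
Put $v_i=\omega$ on $E$ and $v_i=\omega\exp(-\lambda w^k_i/2)$ on $T\setminus E$. Let $q=q(v)$, so that the $L_0$ head returns $k$ at $q$.

On $T$, we have $0\le\log(p_i/q_i)\le L+\lambda/2\le\lambda$. Outside $T$, we have $|\log(p_i/q_i)|\le\log(8R)\le\lambda$. Thus $q$ meets the coordinate constraint.

It remains to check the KL head. For $l\ne k$,
$$KL(c_l\|q)-KL(c_k\|q)=KL(c_l\|c_k)+\sum_i(c_{l,i}-c_{k,i})\log\frac{c_{k,i}}{q_i}.$$
The indices outside $T$ contribute at least $-2\log(8R)$ to the sum. On $T$, we have $0\le\log(c_{k,i}/\omega)\le L$. By (2) and (3), the indices in $T$ contribute at least
$$-nBL+\frac\lambda2\Big(\frac{n\gamma}{2d}-|E|B\Big)\ \ge\ \frac{n\gamma\lambda}{d}\Big(-\frac1{16}+\frac3{16}\Big)\ \ge\ 2\log(8R).$$
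The difference of KL scores is therefore positive, and $q$ evades. By Proposition 3, its distance from $p$ is at most $\rho\|p-c_y\|_2+C_\tau R\sqrt n/d$. This has the stated form. ∎

## Appendix B: Proof of Theorem 3

### B.1 Part (a)

Use the instance of Section 4.1 with $a\le(1-\tau)/48$. It satisfies H2 with $\gamma=1/4$. Since $\|e\|_1\le a\le\gamma^2/3$, Proposition 4 shows that the KL head is correct at $p$.

Let $\|q-p\|_2\le\|e\|_2$, and put $x=q-c_1$. Then $\|x\|_2\le2a/\sqrt d$ and $\|x\|_1\le2a$. The threshold for class 2 is at most $(\tau/2+2a)/d$, while $|q_i-c_{2,i}|\ge\frac1{2d}-|x_i|$. So a coordinate that is not counted for class 2 has $|x_i|\ge(1-\tau)/(4d)$.

At $q=p$ there is no such coordinate. Hence $L_0(c_2,p)=d>\alpha d\ge L_0(c_1,p)$, and the $L_0$ head is correct at $p$. In general there are at most $\zeta d$ such coordinates, where $\zeta=64a^2/(1-\tau)^2$.

Suppose that $q$ evades. Then $L_0(c_1,q)\ge L_0(c_2,q)\ge(1-\zeta)d$, and in particular $x\neq0$. Put
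$$\alpha'=1-\alpha-\zeta,\qquad\mu=\frac{\|x\|_1}{d},\qquad M=\frac1d\sum_{i\in A}|x_i|.$$
At least $\alpha'd$ coordinates outside $A$ have $|x_i|>\tau\mu$. Thus $\mu\ge M+\alpha'\tau\mu$. By Cauchy–Schwarz on $A$,
$$\frac{\|x\|_2^2}{d}\ge\frac{M^2}\alpha+\alpha'\tau^2\mu^2\ge\frac{M^2}{\alpha}(1+K),\qquad K=\frac{\alpha\alpha'\tau^2}{(1-\alpha'\tau)^2}.$$

We also have $|\langle x,e\rangle|\le aM$ and $\|e\|_2^2=a^2\alpha/d$. So the squared cosine of the angle between $x$ and $e$ is at most $1/(1+K)$. Consequently,
$$\|q-p\|_2^2=\|x-e\|_2^2\ge\frac K{1+K}\|e\|_2^2.$$
Points with $\|q-p\|_2>\|e\|_2$ satisfy this bound trivially.

As $a\to0$ and $\alpha\to(1-\tau)/(2-\tau)$, we have $K\to\tau^2/(4(1-\tau))$, and hence $K/(1+K)\to\rho^2$. Taking $b=a\sqrt\alpha$ proves (a). ∎

### B.2 Parts (b) and (c)

Use the instance of Section 4.2. Each $u^J$ has $\ell_1$ norm $sN=d/6$ and exactly $2s(N+|J|)$ nonzero entries. Thus $D=1/6$. Both heads are correct at $c_y$, because class $y$ has score zero there and all other classes have positive scores.

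Let $\nu\le N$ be the least number of blocks that meet every member of $\mathcal J$.

**Claim.** $r_\infty(c_y)\ge\tau\sqrt\nu/(24d)$.

*Proof.* Let $q=(\mathbf 1+\delta)/d\in\mathcal P$ with $\|\delta\|_2<\tau\sqrt\nu/24$.

*The $L_0$ head.* We have $\|\delta\|_1/d\le\tau/24$. So the rescaled threshold $\tau\|u^J-\delta\|_1/d$ lies in $[\tau/8,5\tau/24]$ for every $J$. A coordinate with $|\delta_i|\le\tau/24$ is therefore counted for $c^J$ exactly when $u^J_i\ne0$.

Fewer than $\nu\le s$ coordinates have $|\delta_i|>\tau/24$. For $J\in\mathcal J$, it follows that
$$L_0(c^J,q)-L_0(c^\emptyset,q)>2s|J|-2s\ge0.$$
Thus this head returns $y$ or $\emptyset$.

*The KL head.* The restriction of $\delta$ has Euclidean norm above $1/24$ on fewer than $\nu$ blocks. Some $J\in\mathcal J$ contains none of these blocks. Define
$$\psi(x)=(1+x)\log(1+x)+(1-x)\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{j(2j-1)}.$$
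The series gives $\psi(1/2)\ge1/4$ and $\psi(1/4)\le\psi(1/2)/4$.

Blocks outside $J$ contribute nothing to $d\,[KL(c^\emptyset\|q)-KL(c^J\|q)]$. On a block in $J$, we have $|u^\emptyset_i-u^J_i|\le1/2$ and $|\log(1+\delta_i)|\le2|\delta_i|$. Its contribution is therefore
$$s\psi(\tfrac12)-2s\psi(\tfrac14)-\sum_{i\in\text{block}}(u_i^\emptyset-u^J_i)\log(1+\delta_i)\ \ge\ \frac s8-\frac{\sqrt{6s}}{24}\ >\ 0.$$
So the KL head does not return $\emptyset$, and $q$ does not evade. ∎

For (b), let $\mathcal J$ consist of all singletons, with $N=m-2$. Then $\nu=m-2$.

For (c), let $\mathcal J$ consist of $M=\lfloor e^{N/20}\rfloor$ independent, uniformly random sets of blocks. There are two events to exclude.

- Two of these sets, or one of them and $\emptyset$, differ in fewer than $N/4$ blocks. By Hoeffding's inequality, this has probability at most $(M+1)^2e^{-N/8}$.
- Some set of at most $N/20$ blocks meets all $M$ sets. This has probability at most $2^N\exp(-M2^{-N/20})$.

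Both bounds tend to zero. For large $N$, fix a family for which neither event occurs. Then $m=M+2$ and $\nu>N/20\ge\log(m-2)$, so the claim gives the stated radius.

It remains to verify H2. For the prototype $c^J$, including $J=\emptyset$, take $w=(\mathbf 1-\operatorname{sign}u^J)/2$. Against any other prototype $c^{J'}$, and against $c_y$, we have
$$\langle w,c^{J'}-c^J\rangle=\frac{s\,|J\triangle J'|}{2d}\ge\frac1{48},\qquad\langle w,c_y-c^J\rangle=\frac1{12}.$$
For $c_y$, take $w=(\mathbf 1+\chi)/2$. Then $\langle w,c^J-c_y\rangle=1/12$ for every $J$. Hence H2 holds with $\gamma=1/48$. ∎
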